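# How Much Expected Shortfall Can Auxiliary Forecasts Hide from a Regression Based Backtest?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies how far the Auxiliary ESR backtest of Bayer and Dimitriadis (2022) can be extended when a bank chooses its auxiliary forecasts strategically. We consider pure scale processes whose i.i.d. innovations have a regular density and more than two moments. The bank understates the Expected Shortfall (ES) proportionally, and standard errors are computed without the auxiliary forecasts.

For a one-sided version of the test, the understatement that can be hidden in $T$ days is governed by one number $H$. It counts the digits of all auxiliary series except one, and the range over which the bank can scale its position. The test keeps its local power against every strategy if and only if $H=o(\sqrt T)$. For $\sqrt T\ll H\ll T$, the hidden fraction is of order $H/T$. We find the exact constant and the worst-case local power for log-concave innovations, and give explicit bounds otherwise.

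For a fixed position, centered innovations and stationary ergodic volatility bounded away from zero, the original two-sided test detects understatement beyond order $T^{-1/2}$ whatever Value at Risk forecasts are submitted. If one lag of these forecasts is added to the regression and their precision is unlimited, any fixed understatement can pass.

## 1. Introduction

Market risk capital under the Basel framework depends on the ES that a bank reports. Most ES backtests also ask for auxiliary forecasts, such as the Value at Risk (VaR) or the volatility. Following Aramonte et al. (2011), Bayer and Dimitriadis (2022) warn that a bank could choose these forecasts to weaken the test.

There is a standard reason to expect some protection. The ES is the minimum of an expected loss, and the VaR is the minimizer (Rockafellar and Uryasev, 2002). A wrong VaR forecast therefore raises the expected realized ES. The backtests of Acerbi and Székely (2019) and Wang, Wang and Ziegel (2022) build on this fact.

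The Auxiliary ESR backtest of Bayer and Dimitriadis (2022) does not use the VaR forecasts as submitted. It recalibrates them by a quantile regression on the whole sample, so the fitted quantiles depend on future losses and the argument above no longer applies. The theory for the test allows any fixed number of regressors, but imposes mixing, moment and rank conditions on them. A regulator cannot assume these conditions for series that the bank designs.

In this paper, we drop these conditions and compute what the bank gains. We work with pure scale processes and proportional understatement. Suppose that the bank submits $k$ auxiliary series with $D$ decimal digits each, and that its position is fixed. For log-concave innovations and $\sqrt T\ll (k-1)D\ll T$, the largest fraction of the ES that it can hide from a one-sided ESR test is

$$
(1+o(1))\,\frac{1-\tau}{\xi f(q)}\cdot\frac{(k-1)D\log 10}{T}.
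$$

Here $\tau$ is the tail probability, and $f$, $q$ and $\xi$ are the density, VaR and ES of the innovations. One series contributes nothing at this order, however precise it is. Every digit of every further series is worth the same amount. For heavy-tailed innovations with more than two moments, the order is unchanged and we bound the constant on both sides.

The closest earlier result is due to Chen, Qian, Rakhlin and Zhivotovskiy (2026). For least squares with bounded noise and arbitrary predictable regressors, they show that the in-sample gain is $O(\log T)$ in dimension one and can be linear in $T$ in dimension two. The mechanism in dimension two also appears in the inconsistency result of Phillips and Magdalinos (2013) for common explosive roots. Our constructions use it, and they resemble the feedback code of Schalkwijk and Kailath (1966).

These results do not settle our question. The quantile equation of the Auxiliary ESR test already has dimension two, and the dichotomy does not quantify the effect of finite precision. The classical logarithmic bounds (Lai and Wei, 1982; de la Peña, Lai and Shao, 2009; Abbasi-Yadkori, Pál and Szepesvári, 2011) depend on the size of all regressors. We use their method of mixtures, remove one regressor from the bound, and obtain a matching constant for the quantile loss. Wang and Yu (2026) study the cost of profiling out the VaR in an ES backtest, but their VaR model is chosen by the tester.

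Section 2 presents the model and the results, Section 3 evaluates the constants, and Section 4 concludes. Appendix A contains the proofs and Appendix B the lemmas they use.

## 2. Theory

### 2.1. Setup and Notation

We work with losses, so that risk forecasts are positive. On a filtration $(\mathcal F_t)$, the loss on day $t=1,\dots,T$ is

$$
L_t=\sigma_tZ_t,\qquad \sigma_t=s_th_t ,
$$

where $h_t>0$ is the market volatility and $s_t$ is the size of the bank's position. A sequence is *predictable* if its $t$-th term is $\mathcal F_{t-1}$-measurable. We fix $\tau\in(0,1/2]$.

**Assumption 2.1.**

(A1) The $Z_t$ are identically distributed, $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$, with $\mathbb E|Z_t|^p<\infty$ for some $p>2$. Their density $f$ is bounded, and it is continuous and positive at the point $q$ with $\mathbb P(Z_t>q)=\tau$. Furthermore, $\xi=\mathbb E[Z_t\mid Z_t>q]>0$.

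(A2) The process $h_t$ is predictable and unaffected by the bank. For some $A>0$, $\mathbb P(T^{-A}\le h_t\le T^A\text{ for all }t\le T)\to1$.

Condition (A2) holds for every stationary $h_t$ with a finite moment of some positive order and of some negative order. The true VaR and ES are $q\sigma_t$ and $\xi\sigma_t$. The bank knows the data generating process and reports

$$
\hat e_t=(1-\delta)\,\xi\sigma_t,\qquad \delta\in[0,1).
$$

**Definition 2.2.** Fix $k\ge1$. Let $K\ge1$ and the positive integers $B_1,\dots,B_{k-1}$ depend on $T$, and put $B_0=1$. A *strategy* consists of the following predictable sequences:

- positions $s_t\in[1/K,1]$;
- integer auxiliary forecasts $v_{j,t}$ with $|v_{j,t}|\le B_j$, for $j=1,\dots,k-1$;
- one unrestricted real auxiliary forecast $v_{k,t}$.

The *capacity* of this reporting scheme is

$$
H_T=\sum_{j=0}^{k-1}\log(KB_j).
$$

Integers represent reports with a fixed number of decimals, since rescaling a regressor leaves the fitted values unchanged. A fixed position corresponds to $K=1$.

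We write $\varepsilon_t=Z_t-q$, $u_t=\mathbf 1\{\varepsilon_t>0\}-\tau$ and $\ell=(1-\tau)/\tau\ge1$, and define

$$
\rho(x)=\ell x^++x^-,\qquad S(v,L)=v+\frac{(L-v)^+}{\tau}=L+\rho(L-v).
$$

Then $\mathbb E\,S(q,Z_t)=\xi$. Let $\omega^2=\operatorname{Var}(S(q,Z_t))/\xi^2$. Constants $c,C>0$ may change from line to line, and they depend on neither $T$ nor the strategy.

### 2.2. The ESR Backtests with Several Auxiliary Forecasts

Let $V_t=(1,v_{1,t},\dots,v_{k,t})^\top$. The joint VaR and ES regression uses a loss of Fissler and Ziegel (2016). In our sign convention, it minimizes

$$
\sum_{t=1}^T\left\{\frac{S(V_t^\top\beta,L_t)}{\gamma_1+\gamma_2\hat e_t}+\log(\gamma_1+\gamma_2\hat e_t)\right\}.\tag{2.1}
$$

We leave $\beta\in\mathbb R^{k+1}$ unrestricted. The Auxiliary ESR backtest takes $k=1$ and tests $(\gamma_1,\gamma_2)=(0,1)$. We return to it in Section 2.4.

For a one-sided test against proportional understatement, we set $\gamma_1=0$. The slope estimate is then

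$$
\tilde\gamma_T=\min_\beta\frac1T\sum_{t=1}^T\frac{S(V_t^\top\beta,L_t)}{\hat e_t},
$$

which minimizes (2.1) whenever it is positive. The one-sided test rejects if

$$
\sqrt T(\tilde\gamma_T-1)>z_{1-\alpha}\,\hat\omega_T ,\tag{2.2}
$$

where $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$ is the standard normal quantile. Here $\hat\omega_T$ is the sample standard deviation of $(L_t/\hat e_t-\hat q)^+/\tau$, and $\hat q$ is the sample $(1-\tau)$-quantile of $L_t/\hat e_t$. This estimator does not depend on the strategy, and it is consistent for $\omega$ when $\delta\to0$.

The *gain* of the fitted quantiles over the true VaR is

$$
G_T=\max_\beta\sum_{t=1}^Tg_t\big(V_t^\top\beta/\sigma_t\big),\qquad g_t(z)=S(q,Z_t)-S(z,Z_t).
$$

Each $g_t$ is concave and $\ell$-Lipschitz. Since $S$ is positively homogeneous,

$$
(1-\delta)\sqrt T(\tilde\gamma_T-1)=\sqrt T\delta+\frac1{\xi\sqrt T}\sum_{t=1}^T\big(S(q,Z_t)-\xi\big)-\frac{G_T}{\xi\sqrt T}.\tag{2.3}
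$$

The strategy therefore affects the test only through $G_T$.

### 2.3. Asymptotic Theory under Strategic Reporting

The results involve two constants. The first is

$$
\underline\lambda=\frac{1-\tau}{f(q)}.
$$

The second, $\overline\lambda$, is the smallest $\lambda>0$ such that for all $a>0$,

$$
\mathbb E\min(\varepsilon_t^+,a)\le\tau\int_0^ae^{-\ell x/\lambda}\,dx,\qquad
\mathbb E\min(\varepsilon_t^-,a)\le(1-\tau)\int_0^ae^{-x/\lambda}\,dx.\tag{2.4}
$$

By Lemma B.1, $\underline\lambda\le\overline\lambda<\infty$, and the two are equal if $f$ is log-concave.

**Theorem 2.3 (Upper Bound).** Under Assumption 2.1, for every $\lambda>\overline\lambda$ there is a constant $C$ such that

$$
\sup_{\text{strategies}}\ \mathbb P\big(G_T>\lambda H_T+C\,T^{1/p}\log T\big)\to0 .
$$

The remainder is $o(\sqrt T)$, and the bound does not involve the series $v_{k,t}$.

**Theorem 2.4 (Lower Bound).** Let Assumption 2.1 hold, and suppose that $H_T/\log T\to\infty$ and $H_T/T\to0$. Then there are strategies with

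$$
G_T\ge(\underline\lambda-o_P(1))\,H_T .
$$

If $K=1$, these strategies can use integers $v_{k,t}$ with $|v_{k,t}|\le\max_{j<k}B_j$.

The last statement covers the case in which all $k$ series have finite precision: the most precise one is left out of $H_T$.

Let $\Pi_T(\delta)$ be the infimum, over all strategies, of the rejection probability of the test (2.2).

**Corollary 2.5 (Worst-Case Power).** Let Assumption 2.1 hold and let $d\ge0$.

(i) If $H_T/\sqrt T\to b\in[0,\infty)$, then all limit points of $\Pi_T(d/\sqrt T)$ lie between

$$
\Phi\Big(\frac{d-b\overline\lambda/\xi}{\omega}-z_{1-\alpha}\Big)\qquad\text{and}\qquad\Phi\Big(\frac{d-b\underline\lambda/\xi}{\omega}-z_{1-\alpha}\Big).
$$

(ii) $\Pi_T(d/\sqrt T)\to\Phi(d/\omega-z_{1-\alpha})$ if and only if $H_T=o(\sqrt T)$.

(iii) Suppose that $H_T/\sqrt T\to\infty$ and $H_T/T\to0$. Then $\Pi_T(xH_T/T)$ tends to zero for $0\le x<\underline\lambda/\xi$, and to one for $x>\overline\lambda/\xi$.

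For log-concave $f$, part (i) gives the exact worst-case local power and part (iii) gives the exact detection boundary.

The corollary also applies to the original quantile equation, where $k=1$ and $H_T=\log K$. The loss weights each day by $1/\hat e_t$, so a shrinking position turns the intercept into a second series under the bank's control. The one-sided test keeps its local power exactly when $\log K=o(\sqrt T)$.

### 2.4. The Two-Sided Auxiliary ESR Backtest

We now estimate both ES parameters. Write $\gamma^0=(0,1)^\top$ and $W_t=(1/\hat e_t,1)^\top$.

**Assumption 2.6.**

(A3) The position is fixed. The process $h_t$ is stationary and ergodic, has a nondegenerate law, and satisfies $h_t\ge h_0>0$. The understatement satisfies $\delta=\delta_T\le\bar\delta<1$.

(A4) The parameter $\gamma$ ranges over a compact set $\Gamma$ with $\gamma^0$ in its interior. For $\gamma\in\Gamma$ and $0\le x\le((1-\bar\delta)\xi h_0)^{-1}$, it holds that $\gamma_1x+\gamma_2>0$.

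Let $(\hat\beta_T,\hat\gamma_T)$ minimize (2.1).

**Theorem 2.7 (One Forecast and Its Lag).** Let Assumptions 2.1 and 2.6 hold.

(a) Let $V_t=(1,\hat v_t)^\top$ with arbitrary predictable $\hat v_t$, which may depend on $T$. If $\sqrt T\delta_T\to\infty$, then $\sqrt T\|\hat\gamma_T-\gamma^0\|\to\infty$ in probability.

(b) Let $V_t=(1,\hat v_t,\hat v_{t-1})^\top$. Suppose that $\mathbb EZ_t=0$ and that the bank can randomize. For every fixed $\delta\in(0,\bar\delta]$, there are predictable real forecasts $\hat v_t$, depending on $T$, such that $\sqrt T(\hat\gamma_T-\gamma^0)\to0$ in probability. These forecasts can be confined to any prescribed open interval.

Consider the Wald statistic $T(\hat\gamma_T-\gamma^0)^\top\widehat\Omega^{-1}(\hat\gamma_T-\gamma^0)$, where $\widehat\Omega$ is positive definite and both $\widehat\Omega$ and its inverse are $O_P(1)$. An example is

$$
\widehat\Omega=\hat\omega_T^2\Big(\frac1T\sum_{t=1}^TW_tW_t^\top\Big)^{-1},
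$$

which estimates the null covariance in the pure scale model. The rejection probability tends to one in case (a) and to zero in case (b), even when the bank reports only one percent of its true ES. The covariance estimators of Bayer and Dimitriadis (2022) use the fitted quantiles, and we do not analyze how a bank can influence them.

## 3. Numerical Illustration

Table 1 evaluates the constants at $\tau=2.5\%$.

| Innovations | $\underline\lambda/\xi$ | $\overline\lambda/\xi$ | $\omega$ |
|---|---|---|---|
| Gaussian | 7.14 | 7.14 | 1.37 |
| Student $t_5$ | 9.13 | 10.53 | 2.67 |

*Table 1: The constants in Corollary 2.5.*

For the $t_5$ law, we obtain $\overline\lambda$ as follows. The density is log-convex beyond $\sqrt5<q$, so the mean excess function increases on $[q,\infty)$. With $\mu=\xi-q$, this gives $\int_a^\infty\mathbb P(\varepsilon_t>x)\,dx\ge\tau\mu e^{-a/\mu}$. Hence the first inequality in (2.4) holds for all $a$ exactly when $\lambda\ge\ell\mu$.

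The second inequality already holds at $\underline\lambda$. For $a\le2q$, this follows from $f\ge f(q)$ on $[-q,q]$. For $a>2q$, it follows from $\mathbb E\varepsilon_t^-/(1-\tau)\approx2.66$ and $\int_0^{2q}e^{-x/\underline\lambda}dx\approx4.75$. Thus $\overline\lambda=\ell(\xi-q)$.

To leading order, each decimal digit of a second auxiliary series hides a fraction $16.4/T$ of a Gaussian ES. About $0.083\sqrt T$ digits shift the test statistic by one standard error. These figures evaluate asymptotic formulas, and the remainders need not be small at regulatory sample sizes.

## 4. Conclusion

In pure scale models with a fixed position, the Auxiliary ESR estimator detects proportional understatement without any assumption on the VaR forecasts beyond predictability. This property is lost once the bank controls a second regressor of sufficiently high precision. For the one-sided test, the loss begins exactly at a capacity of order $\sqrt T$. A regulator who wants a richer quantile equation should therefore limit the precision of all submitted series but one.

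Our constant is exact whenever $\underline\lambda=\overline\lambda$. We have not determined it for other innovation laws, or for capacities proportional to $T$.

## Appendix A. Proofs

Let $E_T$ be the event that $T^{-A}\le h_t\le T^A$ and $|\varepsilon_t|\le T^{1/p}$ for all $t\le T$. It does not depend on the strategy, and $\mathbb P(E_T)\to1$. We take $T$ large throughout. We use the identity of Knight (1998),

$$
g_t(q+a)=\frac{au_t}\tau-r_t(a),\qquad r_t(a)=\frac1\tau\int_0^a\big(\mathbf 1\{\varepsilon_t\le x\}-\mathbf 1\{\varepsilon_t\le0\}\big)dx\in\Big[0,\frac{|a|}\tau\Big].\tag{A.1}
$$

**Proof of Theorem 2.3.** Take the predictable sequences $x_t^{(n)}$, $n=1,\dots,T$, from Lemma B.3. With $\pi=\mathcal N(0,T^4I_{k+1})$, put

$$
\Lambda_n=\lambda\log\int\exp\Big\{\frac1\lambda\sum_{t=1}^Tg_t\big(\theta^\top x_t^{(n)}\big)\Big\}\,\pi(d\theta).
$$

We first bound $\Lambda_n$ from above. Let $\pi_{t-1}$ be the probability measure proportional to $\exp\{\lambda^{-1}\sum_{i<t}g_i(\theta^\top x_i^{(n)})\}\pi(d\theta)$. Telescoping gives

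$$
\Lambda_n=\sum_{t=1}^TJ_t,\qquad J_t=\lambda\log\int e^{g_t(\theta^\top x_t^{(n)})/\lambda}\,\pi_{t-1}(d\theta).
$$

The measure $\pi_{t-1}$ is $\mathcal F_{t-1}$-measurable, and it is log-concave because the $g_i$ are concave. Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence the law of $\theta^\top x_t^{(n)}-q$ under $\pi_{t-1}$ is log-concave or a point mass.

Apply Lemma B.2 conditionally on $\mathcal F_{t-1}$ with $M=T^{1/p}$, and iterate over $t$. This gives $\mathbb E[e^{\tau\Lambda_n/M}\mathbf 1_{E_T}]\le1$. By Markov's inequality and a union bound,

$$
\mathbb P\Big(E_T\cap\Big\{\max_n\Lambda_n>2\tau^{-1}T^{1/p}\log T\Big\}\Big)\le\frac1T.\tag{A.2}
$$

Next, we work on $E_T\cap\{G_T\ge0\}$. Let $z_t=V_t^\top\beta/\sigma_t$ attain $G_T$. Then

$$
\sum_t|Z_t-z_t|\le\sum_t\rho(Z_t-z_t)\le\sum_t\rho(\varepsilon_t)\le\ell\,T^{3/2},
$$

so $\|z\|\le T^2$. Lemma B.3 provides an index $n$, a vector $\theta$ and the matrix $X=X^{(n)}$ for this $z$. Consider the ellipsoid

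$$
\{\theta+\eta:\ \eta^\top(I+X^\top X)\eta\le T^{-2}\}.
$$

Its volume is at least $T^{-C}e^{-H_T}$, and the density of $\pi$ on it is at least $T^{-C}$. Each of its points $\theta'$ satisfies $\|X\theta'-z\|\le2/T$, and hence $\sum_tg_t(\theta'^\top x_t^{(n)})\ge G_T-2\ell$. Restricting the integral to the ellipsoid yields

$$
\Lambda_n\ge G_T-2\ell-\lambda(H_T+C\log T).
$$

Together with (A.2), this proves the theorem. ∎

**Proof of Theorem 2.4.** Put $R=H_T/T$, $\eta=2R/f(q)$ and $N=T^{A+2}$. The strategy runs through consecutive phases $j=0,\dots,k-1$ of lengths

$$
n_j=\Big\lfloor\big(\log(KB_j)-(2A+3)\log T\big)^+/R\Big\rfloor .
$$

Their total length is at most $T$ and equals $T(1-o(1))$. On a day with $h_t\notin[T^{-A},T^A]$, the bank takes any admissible action. This does not happen on $E_T$.

*The strategy.* Let $t$ be day number $i(t)\in\{1,\dots,n_j\}$ of phase $j$, and put $N_t=Nh_te^{Ri(t)}\in[T^2,KB_j]$. The bank chooses

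$$
v_{j,t}=\lceil N_t/K\rceil,\qquad s_t=\min(1,v_{j,t}/N_t),
$$

and sets its other integer series to zero. For $j=0$, the formula gives $v_{0,t}=1$, the intercept. These choices are admissible, and $N_t\le v_{j,t}/s_t\le N_t+1$. Hence

$$
v_{j,t}/\sigma_t=Ne^{Ri(t)}(1+O(T^{-2})).
$$

Let $\Theta_t=(\eta/N)\sum_{t'<t}e^{-Ri(t')}u_{t'}$, where the sum runs over the current phase. Let $\theta_j$ be the corresponding sum over all of phase $j$. The last series is

$$
v_{k,t}=q\sigma_t-\Theta_tv_{j,t}-\theta_0\mathbf 1\{j\ge1\}.
$$

After the final phase, the bank takes $s_t=1$, sets the integer series to zero and reports $v_{k,t}=q\sigma_t-\theta_0$. All these sequences are predictable.

Take $\beta=(\theta_0,\dots,\theta_{k-1},1)^\top$. After the final phase, $V_t^\top\beta/\sigma_t=q$. Within a phase,

$$
\frac{V_t^\top\beta}{\sigma_t}=q+a_t(1+O(T^{-2})),\qquad a_t=\eta\sum_{t'\ge t}e^{-R(t'-t)}u_{t'},
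$$

where the sum again runs over the current phase. Since $|a_t|\le C$, we have $G_T\ge\sum_tg_t(q+a_t)-o(1)$ on $E_T$. Here and below, sums run over the days in the phases.

*The gain.* Write $a_t=\eta u_t+a_t'$. Thus $a_t'=e^{-R}a_{t+1}$, except that $a_t'=0$ on the last day of a phase. The variable $a_t'$ depends only on later innovations. It is a weighted sum of independent, bounded, centered variables, so $\mathbb Ea_t'^2=O(R)$ and $\mathbb Ea_t'^4=O(R^2)$.

The terms $a_t'u_t$ are martingale differences in reversed time, which gives $\sum_ta_t'u_t=O_P(\sqrt{H_T})$. Also $\sum_tu_t^2=\tau(1-\tau)T(1+o_P(1))$. The linear part of (A.1) therefore contributes

$$
\frac1\tau\sum_ta_tu_t=2\underline\lambda H_T+o_P(H_T).\tag{A.3}
$$

For the remainder in (A.1), note that

$$
|r_t(a_t)-r_t(a_t')|\le(\eta/\tau)\,\mathbf 1\{|\varepsilon_t|\le|a_t'|+\eta\}.
$$

The right side has mean $O(R^{3/2})$ because $f$ is bounded. We may thus replace $a_t$ by $a_t'$ at a total cost of $o_P(H_T)$.

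Let $\bar r(a)=\mathbb Er_t(a)$. The terms $r_t(a_t')-\bar r(a_t')$ are reversed martingale differences with variance $O(R)$, so their sum is $O_P(\sqrt{H_T})$. Moreover, $\bar r(a)\le Ca^2$ for all $a$, and $\bar r(a)\sim f(q)a^2/(2\tau)$ as $a\to0$. Together with the fourth moment bound, this gives

$$
\sum_tr_t(a_t)=\frac{f(q)}{2\tau}\sum_ta_t'^2+o_P(H_T).
$$

Finally, $e^{2R}\sum_ta_t'^2\le\sum_ta_t^2$. Expanding $a_t^2=(\eta u_t+a_t')^2$ yields

$$
2R\sum_ta_t'^2\le\eta^2\sum_tu_t^2+2\eta\sum_ta_t'u_t .
$$

Hence $\sum_ta_t'^2\le2\tau(1-\tau)H_T/f(q)^2+o_P(H_T)$, and so $\sum_tr_t(a_t)\le\underline\lambda H_T+o_P(H_T)$. Subtracting this from (A.3) proves the lower bound.

*Finite precision.* Let $K=1$ and $B=\max_{j<k}B_j$. Then $n_0=0$, $\theta_0=0$, $B\ge T^{2A+3}$ and $|\Theta_t|\le C/N$. It follows that $|v_{k,t}|\le CT^{-A-3}B$. The bank can instead report the integer nearest to $Nv_{k,t}$, which is at most $B$ in absolute value. With coefficient $1/N$ on this series, each standardized fitted value changes by at most $T^{-2}$. ∎

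**Proof of Corollary 2.5.** The middle term of (2.3) converges in law to $\mathcal N(0,\omega^2)$. Neither this term nor $\hat\omega_T$ depends on the strategy. Theorem 2.3, with $\lambda\downarrow\overline\lambda$, gives the lower bounds on $\Pi_T$ in (i) and (iii). Theorem 2.4 gives the upper bounds, except when $b=0$ in (i). In that case, the truthful report $v_{k,t}=q\sigma_t$ gives $G_T\ge0$, which suffices.

Sufficiency in (ii) is the case $b=0$. For necessity, suppose that $H_T\ge b\sqrt T$ along a subsequence, with $b>0$. Replace $K$ and $B_j$ by $K^\kappa$ and $\lfloor B_j^\kappa\rfloor$, where $\kappa=b\sqrt T/H_T$. This shrinks the set of strategies and leaves a capacity of $b\sqrt T+O(1)$. The upper bound in (i) then applies along the subsequence. ∎

**Proof of Theorem 2.7.** By (A3) and (A4), $W_t$ is bounded, and $W_t^\top\gamma$ is bounded away from zero and infinity on $\Gamma$.

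*Part (a).* Fix $M>0$ and consider the event $\|\hat\gamma_T-\gamma^0\|\le M/\sqrt T$. On it, $\hat\gamma_T$ is interior to $\Gamma$, and $|1/(W_t^\top\hat\gamma_T)-1|\le\kappa_T$ with $\kappa_T=CM/\sqrt T$. The first-order condition for rescaling $\hat\gamma_T$, together with $\rho\ge0$, gives

$$
1=\frac1T\sum_t\frac{L_t+\rho(L_t-V_t^\top\hat\beta_T)}{\hat e_t\,W_t^\top\hat\gamma_T}\ \ge\ (1-\kappa_T)\tilde\gamma_T-\frac{2\kappa_T}T\sum_t\frac{|L_t|}{\hat e_t}.
$$

Thus $\sqrt T(\tilde\gamma_T-1)\le O_P(1)$ on this event. However, (2.3) and Theorem 2.3 with $H_T=0$ show that $\sqrt T(\tilde\gamma_T-1)\to\infty$ in probability. The probability of the event therefore tends to zero.

*Part (b), Step 1: the target quantiles.* Given $\mathcal F_{t-1}$, the bank draws $D_t\in\{0,1\}$ with a predictable mean $p_t$, independently of $Z_t$. We include $D_t$ in $\mathcal F_t$. Define

$$
y_t=D_tL_t+(1-D_t)qh_t,\qquad \zeta_t=S(y_t,L_t)/\hat e_t-1 .
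$$

The $\zeta_t$ have bounded conditional second moments, and $\mathbb E[\zeta_t\mid\mathcal F_{t-1}]=(\delta-p_t)/(1-\delta)$.

Let $n=\lfloor T^{3/4}\rfloor$ and $\Sigma=\mathbb E[W_tW_t^\top]$, which is nonsingular by (A3). For $t\le T-n$, take $p_t=\delta$. Then $\Psi=\sum_{t\le T-n}W_t\zeta_t=O_P(\sqrt T)$. On the last $n$ days, take

$$
p_t=\delta+(1-\delta)\,W_t^\top\Sigma^{-1}\Psi/n,
$$

truncated to $[0,1]$. The truncation is inactive with probability tending to one. By stationarity and the ergodic theorem, the conditional means of $W_t\zeta_t$ on these days sum to $-\Psi+o_P(\sqrt T)$. The martingale part is $O_P(\sqrt n)$. Hence

$$
\sum_{t=1}^TW_t\zeta_t=o_P(\sqrt T).\tag{A.4}
$$

*Step 2: the forecasts.* On $E_T$, we have $|y_t|\le T^{A+1}$. Off this event, we truncate $y_t$ at that level in the following recursion. Let $Q=4T^{A+2}$, $x_0=1$ and

$$
x_t=\mu_tx_{t-1},\qquad \mu_t=Q+\sum_{i<t}\frac{y_i}{x_{i-1}}.
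$$

The sequence $x_t$ is predictable, and induction gives $Q/2\le\mu_t\le3Q/2$. The bank reports $\hat v_t=c_1+c_2x_t$. Since $0<x_t\le(2Q)^T$, deterministic numbers $c_1$ and $c_2>0$ place all forecasts in the prescribed interval.

The regressors span the same space as the three sequences

$$
1,\qquad \tilde y_t=\mu_{T+1}x_{t-1}-x_t=x_{t-1}\sum_{i=t}^T\frac{y_i}{x_{i-1}},\qquad \iota_t=\frac{x_{t-1}}{x_{T-1}}.
$$

On $E_T$, the geometric growth of $x_t$ gives

$$
|\tilde y_t-y_t|\le1/T,\qquad \iota_T=1,\qquad\sum_{t<T}\iota_t\le T^{-A-2}.\tag{A.5}
$$

*Step 3: the regression recovers the target.* Write the fitted quantiles as $\tilde y_t+a_1+a_2\tilde y_t+b\iota_t$. Given $\gamma$, the estimator minimizes the sum of the losses $\rho$ with weights $1/(h_tW_t^\top\gamma)$.

We first consider the simpler fit $y_t+a_1+a_2y_t+b\mathbf 1\{t=T\}$. Let $\Delta_\gamma(a,b)$ be its weighted loss minus the weighted loss of $y_t$. Before division by $W_t^\top\gamma$, the contribution of day $t$ is at least

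- $|a_1/h_t+a_2Z_t|$, if $t<T$ and $D_t=1$;
- $-(u_t/\tau)(a_1/h_t+a_2q)$, if $t<T$ and $D_t=0$, by (A.1);
- $|b|/h_T-O_P(1)(1+\|a\|)$, if $t=T$.

The martingale law of large numbers and the ergodic theorem give

$$
\frac1T\sum_{t<T}D_t\Big|\frac{a_1}{h_t}+a_2Z_t\Big|\to\delta\,\mathbb E\Big|\frac{a_1}{h_1}+a_2Z_1\Big|,\qquad
\frac1T\sum_{t<T}\frac{(1-D_t)u_t}{W_t^\top\gamma}\Big(\frac1{h_t},q\Big)\to0
$$

in probability. The averages are Lipschitz in $a$ and $\gamma$ with $O_P(1)$ constants, so the convergence is uniform over $\|a\|=1$ and $\gamma\in\Gamma$. The first limit is continuous and positive on the unit circle. Thus, with probability tending to one,

$$
\Delta_\gamma(a,b)\ge cT\|a\|+c|b|/h_T-O_P(1)\qquad\text{for all }a,b,\gamma .
$$

By (A.5), the actual excess loss over $(a,b)=(0,0)$ differs from $\Delta_\gamma(a,b)$ by at most $C(1+\|a\|+T^{-2}|b|/h_T)$. At the estimator, this excess is nonpositive. Consequently $T\|\hat a\|+|\hat b|/h_T=O_P(1)$, and so $\sum_t|V_t^\top\hat\beta_T-y_t|/h_t=O_P(1)$. With $\hat\zeta_t=S(V_t^\top\hat\beta_T,L_t)/\hat e_t-1$, we obtain

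$$
\sum_{t=1}^T|\hat\zeta_t-\zeta_t|=O_P(1).\tag{A.6}
$$

*Step 4: the ES parameters.* The estimator $\hat\gamma_T$ minimizes

$$
\frac1T\sum_t\Big\{\frac{1+\hat\zeta_t}{W_t^\top\gamma}+\log(W_t^\top\gamma)\Big\}.
$$

Use (A.6) and the same uniform laws of large numbers, noting that $\zeta_t$ has nonzero conditional mean on only $n=o(T)$ days. The objective and its Hessian converge uniformly in probability to $\mathbb E[1/(W_t^\top\gamma)+\log(W_t^\top\gamma)]$ and its Hessian.

The function $1/x+\log x$ has its unique minimum at $x=1$, and $\Sigma$ is nonsingular. The limit is therefore uniquely minimized at $\gamma^0$, where its Hessian is $\Sigma$. Hence $\hat\gamma_T\to\gamma^0$ in probability. The sample gradient at $\gamma^0$ is $-T^{-1}\sum_tW_t\hat\zeta_t$, which is $o_P(T^{-1/2})$ by (A.4) and (A.6). A Taylor expansion of the first-order condition gives $\hat\gamma_T-\gamma^0=o_P(T^{-1/2})$. ∎

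## Appendix B. Technical Proofs

**Lemma B.1.** Under (A1), $\underline\lambda\le\overline\lambda<\infty$. If $f$ is log-concave, then $\overline\lambda=\underline\lambda$.

*Proof.* Divide the inequalities in (2.4) by $\tau$ and $1-\tau$, respectively. Each takes the form $m(a)\le\int_0^ae^{-x/\mu}dx$, with $\mu=\lambda/\ell$ or $\mu=\lambda$. The function $m$ is concave and bounded. As $a\downarrow0$,

$$
m(a)=a-a^2/(2\mu_0)+o(a^2),
$$

where $\mu_0$ is the value of $\mu$ at $\lambda=\underline\lambda$. Hence $\lambda\ge\underline\lambda$ is necessary, and for $\mu\ge2\mu_0$ the inequality holds on a fixed interval $(0,a_0]$.

For $a\ge a_0$, we have $m(a)\le\min(\kappa a,m(\infty))$ with $\kappa=m(a_0)/a_0<1$. The right side of the inequality is at least $a/(1+a/\mu)\ge\min(\kappa a,(1-\kappa)\mu)$. Thus (2.4) holds for large $\lambda$. By monotonicity and continuity in $\lambda$, there is a smallest such value.

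If $f$ is log-concave, so are its distribution and survival functions (Prékopa, 1973). Bounding their logarithms by the tangents at $q$ gives, for $x>0$,

$$
\mathbb P(\varepsilon_t>x)\le\tau e^{-\ell x/\underline\lambda},\qquad\mathbb P(\varepsilon_t<-x)\le(1-\tau)e^{-x/\underline\lambda}.
$$

Integration yields (2.4) at $\underline\lambda$. ∎

The next lemma replaces the exponential moments usually needed in the method of mixtures. Comparisons of integrated distribution functions play a similar role for log-concave projections in Dümbgen, Samworth and Schuhmacher (2011).

**Lemma B.2.** Let (A1) hold and let $\lambda>\overline\lambda$. There is an $M_0$ with the following property. Let $\mu$ be any log-concave probability measure or point mass on $\mathbb R$, and put

$$
J(x)=\lambda\log\int e^{(\rho(x)-\rho(x-a))/\lambda}\,\mu(da).
$$

Then $\mathbb E\big[e^{\tau J(\varepsilon_t)/M}\mathbf 1\{|\varepsilon_t|\le M\}\big]\le1$ for all $M\ge M_0$.

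*Proof.* Write $J=\rho-\chi$, where $\chi(x)=-\lambda\log\int e^{-\rho(x-a)/\lambda}\mu(da)$. Convolution preserves log-concavity, so $\chi$ is convex. Its slopes lie in $[-1,\ell]$ because those of $\rho$ do.

On $[0,\infty)$, both $x\mapsto J(x)$ and $x\mapsto J(-x)$ are therefore concave, with slopes in $[0,1/\tau]$. Hence there are measures $\nu_+$ and $\nu_-$ on $(0,\infty]$, each of mass at most $1/\tau$, such that

$$
J(x)=J(0)+\int\min(x^+,a)\,\nu_+(da)+\int\min(x^-,a)\,\nu_-(da).\tag{B.1}
$$

Put $I=\int\min(a^2,1)\,d(\nu_++\nu_-)$.

Let $\varepsilon^*$ have the asymmetric Laplace density $(1-\tau)\lambda^{-1}e^{-\rho(x)/\lambda}$. By Fubini's theorem, $\mathbb Ee^{J(\varepsilon^*)/\lambda}=1$, so $\mathbb EJ(\varepsilon^*)\le0$.

The right sides of (2.4) are the means of $\min((\varepsilon^*)^\pm,a)$. Since $\lambda>\overline\lambda$, they exceed their values at $\overline\lambda$ by at least $c\min(a^2,1)$. By (B.1),

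$$
\mathbb EJ(\varepsilon_t)\le\mathbb EJ(\varepsilon^*)-cI\le-cI .
$$

The Cauchy–Schwarz inequality in (B.1) and $\mathbb E\varepsilon_t^2<\infty$ give $\operatorname{Var}J(\varepsilon_t)\le CI$. The constants do not depend on $\mu$.

Let $U=\tau(J(\varepsilon_t)-\mathbb EJ(\varepsilon_t))/M$. Since $J(0)\le J(x)\le J(0)+|x|/\tau$, we have $U\le1$ whenever $|\varepsilon_t|\le M$. Now $e^x\le1+x+x^2$ for $x\le1$, and $1+x+x^2>0$ everywhere. Therefore

$$
\mathbb E\big[e^{\tau J(\varepsilon_t)/M}\mathbf 1\{|\varepsilon_t|\le M\}\big]\le e^{-c\tau I/M}(1+\mathbb EU^2)\le\exp\Big(-\frac{c\tau I}M+\frac{C\tau^2I}{M^2}\Big).
$$

This is at most one for $M\ge C\tau/c$. ∎

The last lemma explains why one series does not enter the capacity.

**Lemma B.3.** For every strategy, there are predictable sequences $x_t^{(n)}\in\mathbb R^{k+1}$, $n=1,\dots,T$, with the following property on $E_T$. Let $X^{(n)}$ be the matrix with rows $x_t^{(n)\top}$. If $z_t=V_t^\top\beta/\sigma_t$ and $\|z\|\le T^2$, then there are $n$ and $\theta$ such that

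$$
\|\theta\|\le3T^2,\qquad\|X^{(n)}\theta-z\|\le1/T,\qquad\det\big(I+X^{(n)\top}X^{(n)}\big)^{1/2}\le T^Ce^{H_T}.
$$

*Proof.* Write $V_t/\sigma_t=(w_t^\top,y_t)^\top$ with $w_t\in\mathbb R^k$.

*The integer series.* Call $t$ an *anchor* if $w_t\notin\operatorname{span}(w_1,\dots,w_{t-1})$. Let $t_1<\dots<t_m$ be the anchors, where $m\le k$, and write

$$
w_t=\sum_{i:\,t_i\le t}c_{t,i}\,w_{t_i}.
$$

Padding with zeros gives a predictable vector $c_t\in\mathbb R^k$. Let $\mathbf C$ be the matrix with rows $c_t^\top$, and let $\mathbf C_m$ consist of its first $m$ columns. Its rows at the anchors form the identity matrix, so $I\preceq\mathbf C_m^\top\mathbf C_m$.

Choose $m$ coordinates on which the vectors $w_{t_i}$ are linearly independent. Each $m\times m$ minor of $\mathbf C_m$ is a ratio of two minors of the matrix $(w_t^\top)_t$ on these coordinates, with the anchor rows in the denominator. The vectors $\sigma_tw_t$ have integer entries bounded by $B_0,\dots,B_{k-1}$. A nonzero integer determinant has absolute value at least one, so the ratio is bounded in absolute value by

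$$
k!\,\Big(\frac{\max_t\sigma_t}{\min_t\sigma_t}\Big)^k\prod_{j<k}B_j\le k!\,T^{2Ak}e^{H_T}.
$$

The Cauchy–Binet formula gives

$$
\det(I+\mathbf C^\top\mathbf C)\le2^m\det(\mathbf C_m^\top\mathbf C_m)\le T^Ce^{2H_T}.\tag{B.2}
$$

*The unrestricted series.* Replace $y_t$ by $y_t-\sum_{i:\,t_i\le t}c_{t,i}y_{t_i}$. This sequence is predictable and vanishes at the anchors. We can still write $z=\mathbf C\alpha+by$ for some $b$ and some $\alpha$ with $\alpha_i=0$ for $i>m$.

Define

$$
d_t=\min_{\alpha'}\Big(\sum_{i\le t}(y_i-c_i^\top\alpha')^2\Big)^{1/2},
$$

and let $\alpha^{(t)}$ be the minimizer of smallest norm. Put $d_0=0$ and $\alpha^{(0)}=0$. The sequence $d_t$ is predictable and nondecreasing. Set

$$
x_t^{(n)}=(c_t^\top,y_t^{(n)})^\top,\qquad y_t^{(n)}=\mathbf 1\{t\ge n\}\,\frac{y_t-c_t^\top\alpha^{(n-1)}}{d_n},
$$

with $y^{(n)}=0$ if $d_n=0$. These sequences are predictable. The $i$-th coordinate of $\alpha^{(n-1)}$ is zero when $t_i\ge n$, so $y^{(n)}$ vanishes at every anchor.

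If $d_T=0$, then $y$ lies in the column span of $\mathbf C$ and vanishes at the anchors. Hence $y=0$, and $n=1$ with $\theta=(\alpha,0)$ proves the claim.

Otherwise, let $n$ be the first index with $d_n>T^{-3}d_T$, and put

$$
\theta=(\alpha+b\alpha^{(n-1)},\ bd_n).
$$

Note that $|b|d_T\le\|z\|\le T^2$. The vectors $X^{(n)}\theta$ and $z$ agree from day $n$ on, and their distance is $|b|d_{n-1}\le1/T$. The first $m$ coordinates of $\theta$ are the values of $X^{(n)}\theta$ at the anchors. The next $k-m$ vanish, and the last is at most $T^2$ in absolute value. Thus $\|\theta\|\le3T^2$.

Finally, the Schur complement formula gives

$$
\frac{\det(I+X^{(n)\top}X^{(n)})}{\det(I+\mathbf C^\top\mathbf C)}=1+\min_{\alpha'\in\mathbb R^m}\big\{\|y^{(n)}-\mathbf C_m\alpha'\|^2+\|\alpha'\|^2\big\}.
$$

The anchor rows show that $\|\alpha'\|\le\|y^{(n)}-\mathbf C_m\alpha'\|$. The distance from $y^{(n)}$ to the column span of $\mathbf C$ is at most $(d_T+d_{n-1})/d_n\le T^3+1$. The ratio is therefore at most $1+2(T^3+1)^2$, and (B.2) completes the proof. ∎
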